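# One Missing Actuator Makes Controlled Invariance PSPACE-hard in Max-plus Linear Systems with Precedence Semimodules

Claude

*Autonomous unpublished manuscript*

**Abstract.** For fully actuated max-plus linear systems with precedence constraints, Zorzenon and Raisch showed how to compute the maximal controlled invariant subsemimodule, and how to decide the convergence of Katz's fixed-point algorithm, in strongly polynomial time. We prove that both tasks become intractable if a single state component has no input, even if that component only synchronizes two events. When the constraint matrices have entries in $\{-1,0\}$, membership in the maximal controlled invariant subsemimodule is PSPACE-complete, and the worst-case numbers of iterations and of generators are $2^{\Theta(n)}$, where $n$ is the number of events. With entries in $\{-\infty,0,1\}$, deciding convergence is PSPACE-hard. By contrast, for fully actuated systems with consistent constraints, we show that the worst-case number of iterations is $n^2/4+O(n)$. The previous upper bound was $n^2-1$.

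**Keywords:** Max-plus algebra, controlled invariance, computational complexity, P-time event graphs

## 1. Introduction

In the geometric approach to control, a specification is a set of allowed states. Its maximal controlled invariant subset consists of the states from which some input sequence respects the specification forever. Katz (2007) developed this theory for max-plus linear systems, together with a fixed-point algorithm that need not terminate.

Zorzenon and Raisch (2025a) identified a class in which these questions are easy. They assume that each of the $n$ state components has its own input (*full actuation*) and that the specification consists of inequalities $x_i\ge c+x_j$ (*precedence constraints*). If such an instance is consistent, i.e., has an infinite real trajectory, then the algorithm stops within $n^2-1$ steps. Its result has at most $2n$ generators, which can be found in strongly polynomial time.

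This paper determines how far these results can be improved. Our main finding is that full actuation cannot be relaxed even by one input. Suppose that one component obeys
$$x_1(k+1)=\max\{x_2(k),x_3(k)\}$$
and that all the others are set freely by the controller. Then, already for constraints with coefficients in $\{-1,0\}$, the algorithm may need exponentially many steps, its result may need exponentially many generators, and testing whether a state can be kept within the specification is PSPACE-complete. For coefficients in $\{-\infty,0,1\}$, deciding whether the algorithm terminates is PSPACE-hard. We also show that, for consistent fully actuated instances, the bound $n^2-1$ can be improved asymptotically by a factor of four and no more.

The closest hardness results come from automata theory. Monotone Boolean recurrences with many variables simulate space-bounded Turing machines, as in the proof by Jančar and Sawa (2007) that emptiness of one-letter alternating automata is PSPACE-hard (see also Jančar et al. (2020)). We use this simulation, but a direct translation into our setting spends one unactuated component on each disjunction. The idea of storing several sequences in the residue classes of a single one appears in Jeż and Okhotin (2011), for equations with no bound on the number of unions and intersections. What we add is an encoding that needs just *one binary maximum*, and a way of enforcing it from every initial state, which the convergence problem requires. For conventional linear systems with polytopic constraints, Villanueva and Houska (2026) proved by unrelated methods that verifying controlled invariance is coNP-complete.

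In the fully actuated case, the number of iterations is governed by the height of optimal paths in a periodic graph. The bound $n^2$ on this height is proved in Zorzenon and Raisch (2025b), and in Etessami et al. (2010) for unweighted graphs. Our lower bound adapts a known example with two cycles of coprime lengths (see Chistikov et al. (2019), Example 2.5). The new part is the matching upper bound.

Section 2 fixes the definitions. Section 3 treats fully actuated systems, and Section 4, which is independent of it, treats systems with one missing actuator. Section 5 gives two explicit examples, and Section 6 lists open questions.

### Notation

We write $\mathbb N_0=\{0,1,\dots\}$, $[\![a,b]\!]=\{a,a+1,\dots,b\}$ and $\mathbb R_{\max}=\mathbb R\cup\{-\infty\}$. On $\{0,1\}$, minimum and maximum are denoted by $\wedge$ and $\vee$. The truth value of a statement is $\mathbf 1[\cdot]$. For standard facts about PSPACE we refer to Arora and Barak (2009).

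## 2. Preliminaries

### 2.1 Max-plus algebra

On $\mathbb R_{\max}$, let $a\oplus b=\max\{a,b\}$ and $a\otimes b=a+b$. Matrix products are taken with these operations, and inequalities are entrywise. The matrix $\mathcal E$ has all entries $-\infty$, and the identity $E$ has $0$ on the diagonal and $-\infty$ elsewhere. A *semimodule* is a subset of $\mathbb R_{\max}^n$ closed under $\oplus$ and multiplication by scalars. It is *generated* by a subset if each of its elements is a finite sum of scalar multiples of elements of that subset.

### 2.2 Systems with precedence constraints

An *instance* of dimension $n$ consists of a system
$$x(k+1)=Ax(k)\oplus Bu(k),\qquad x(k)\in\mathbb R_{\max}^n,\tag{1}$$
and constraints
$$x(k)\ge Lx(k+1),\qquad x(k)\ge Cx(k),\qquad x(k+1)\ge Rx(k).\tag{2}$$
Since (1) implies $x(k+1)\ge Ax(k)$, we always assume $R\ge A$. The instance is *fully actuated* if $B=E$.

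A trajectory $x(0),\dots,x(T)$ of (1), possibly infinite, is *admissible* if it satisfies all inequalities (2) that involve only its terms. An instance is *consistent* if it has an infinite admissible trajectory with real entries. For $T\in\mathbb N_0\cup\{\infty\}$, let $\mathcal V_T$ be the semimodule of initial states of admissible trajectories with $T$ steps. The states in $\mathcal V_T\setminus\mathcal V_{T+1}$ are said to have *lifetime* $T$.

### 2.3 Controlled invariant semimodules

To turn (2) into a condition on a single state, one works with pairs of consecutive states. Define
$$\bar A=\begin{bmatrix}\mathcal E&E\\ \mathcal E&A\end{bmatrix},\quad \bar B=\begin{bmatrix}\mathcal E\\ B\end{bmatrix},\quad H=\begin{bmatrix}C&L\\R&C\end{bmatrix},\quad \mathcal K=\{\bar x\in\mathbb R_{\max}^{2n}\mid \bar x\ge H\bar x\}.$$
The maximal controlled invariant subsemimodule $\mathcal K^*$ of the *precedence semimodule* $\mathcal K$ is the set of states from which the system $(\bar A,\bar B)$ can be kept in $\mathcal K$ forever (Katz, 2007, Lemma 1). Katz's algorithm iterates
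$$\phi(\mathcal X)=\{\bar x\in\mathcal X\mid(\exists u)\ \bar A\bar x\oplus\bar Bu\in\mathcal X\}.$$
Its *number of steps* $\kappa$ is the least $k$ with $\phi^k(\mathcal K)=\phi^{k+1}(\mathcal K)$, or $\infty$ if there is none. If $\kappa<\infty$, then $\phi^k(\mathcal K)=\mathcal K^*$ for all $k\ge\kappa$. For $B=E$, Zorzenon and Raisch put $\mathcal E$ in place of $A$ in $\bar A$. This gives the same iterates, because $R\ge A$.

**Lemma 1.** *We have*
$$\phi^k(\mathcal K)=\{(x',x)\in\mathcal K\mid x\in\mathcal V_k\},\qquad \mathcal K^*=\{(x',x)\in\mathcal K\mid x\in\mathcal V_\infty\}.$$
*For $T\in\mathbb N_0$, if no state has lifetime $T$ then $\kappa\le T$, and if some state has lifetime $T$ then $\kappa\ge T$.*

*Proof.* By induction, $\phi^k(\mathcal K)$ is the set of states that can be kept in $\mathcal K$ for $k$ steps. This and the description of $\mathcal K^*$ give the two formulas, and the first formula gives the upper bound on $\kappa$. If $x(0)$ has lifetime $T\ge1$ and $x(0),\dots,x(T)$ is admissible, then $x(1)$ has lifetime $T-1$. Hence $(x(0),x(1))\in\phi^{T-1}(\mathcal K)\setminus\phi^T(\mathcal K)$. ∎

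The following result is our point of comparison. It is not used in the proofs.

**Theorem 2** (Zorzenon and Raisch, 2025a). *For fully actuated instances, the convergence of $\{\phi^k(\mathcal K)\cap\mathbb R^{2n}\}_k$ in finitely many steps can be decided in strongly polynomial time. If the instance is also consistent, then $\kappa\le n^2-1$, and $\mathcal K^*$ is generated by $2n$ vectors computable in strongly polynomial time.*

## 3. The fully actuated case

### 3.1 The problem

Throughout this section, instances are fully actuated and consistent. We want to find the largest value $\kappa_{\max}(n)$ of $\kappa$ among such instances of dimension $n$.

### 3.2 Equivalent formulation

Form a directed multigraph on $[\![1,n]\!]$. Each finite entry $L_{ij}$, $C_{ij}$ or $R_{ij}$ gives an arc from $j$ to $i$ with that weight and with *shift* $-1$, $0$ or $+1$, respectively. Paths may repeat nodes, and weights and shifts add along them. The *level* of a position on a path is the shift of the part that precedes it.

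An *excursion* is a path of shift $0$ whose levels are all non-negative. Its *height* is its largest level. Let $(\Pi_k)_{ij}$ be the supremal weight of the excursions from $j$ to $i$ of height at most $k$, the empty path included. Then $\Pi_k\Pi_k=\Pi_k$.

Consider a path from $j$ to $i$ with non-negative levels and shift $\ell$. Adding the constraints along it gives
$$x_i(\ell)\ge x_j(0)+\text{(weight of the path)}\tag{3}$$
for every admissible trajectory defined up to its largest level. By consistency, the weights of such paths are bounded above for fixed $i,j,\ell$. Moreover,
$$\mathcal V_k=\{x\in\mathbb R_{\max}^n\mid x\ge\Pi_kx\}.\tag{4}$$
The inclusion $\subseteq$ follows from (3). Conversely, let $x\ge\Pi_kx$. Define $x_i(\ell)$ as the supremum of $x_j$ plus the weight of a path from $j$ to $i$, over all $j$ and all paths with shift $\ell$ and levels in $[\![0,k]\!]$. This trajectory starts at $x$ and satisfies (2). It satisfies (1) with $u(\ell)=x(\ell+1)$.

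### 3.3 The solution

A *rising loop* is a closed subpath with positive shift. It is *minimal* if it properly contains no rising loop. Falling loops are defined with negative shift. The two notions are exchanged by reversing all arcs and negating their shifts, an operation that preserves excursions.

**Lemma 3.** *Let $a\ge1$.*

1. *A path of shift at least $a$ that visits at most $a$ distinct nodes contains a minimal rising loop.*
2. *In a minimal rising loop that visits at most $a$ distinct nodes, every subpath has shift at most $a$.*

*Proof.* Among the first positions at levels $0,\dots,a$, two carry the same node. They delimit a rising loop, which contains a minimal one. For (2), a subpath of larger shift would have a proper prefix of shift $a$, to which (1) applies. ∎

The next lemma is classical (see Lambert (1987)).

**Lemma 4.** *Given $b\ge1$ integers in $[\![1,a]\!]$ and $a\ge1$ integers in $[\![1,b]\!]$, some non-empty subfamilies of the two families have equal sums.*

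*Proof.* Let $X_0,\dots,X_b$ and $Y_0,\dots,Y_a$ be the partial sums. By symmetry, assume $X_b\le Y_a$. For each $i$, let $j(i)$ be the least index with $Y_{j(i)}\ge X_i$. The $b+1$ differences $Y_{j(i)}-X_i$ lie in $[\![0,b-1]\!]$, so two of them coincide. Subtracting them gives the claim. ∎

**Proposition 5.** *Let $n\ge4$. For every excursion, there is one with the same end nodes, at least the same weight, and height less than $\lfloor n^2/4\rfloor+4n$.*

*Proof.* Among the excursions with the given end nodes and at least the given weight, choose $\rho$ with the least height $h$ and, subject to this, the fewest positions at level $h$. Suppose that $h\ge\lfloor n^2/4\rfloor+4n$.

Fix a position at level $h$, called the peak. The *ascent* runs from the last position at level $2n$ before the peak to the peak. The *descent* runs from the peak to the next position at level $2n$. All levels on both are at least $2n$. A position on either is *middle* if its level is at most $h-2n$.

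Let $U^+$ be the set of nodes on the minimal rising loops of the ascent that have only middle positions. Define $U^-$ likewise, using minimal falling loops of the descent.

*Step 1: no middle position of the descent carries a node of $U^+$.* Suppose that a node $v$ lies on one of the loops $\gamma$ defining $U^+$, and also occurs in the descent at level $\ell\in[\![2n,h-2n]\!]$. Let $\delta$ be the shift of $\gamma$. By Lemma 3, $\delta\le n$, and the levels of $\gamma$ relative to its start lie in $[\![\delta-n,n]\!]$. Any two of them therefore differ by at most $2n-\delta$.

Delete $\gamma$, rotate it so that it starts at $v$, and insert it at that occurrence of $v$. The weight is unchanged. The part between the two places, which includes the peak, is lowered by $\delta$ and stays at positive levels. The inserted loop goes from level $\ell-\delta$ to level $\ell$. Each of its levels differs from one of these two by at most $2n-\delta$, so it lies in
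$$[\![\ell-2n,\ell+2n-1]\!]\subseteq[\![0,h-1]\!].$$
This contradicts the choice of $\rho$. By symmetry, no middle position of the ascent carries a node of $U^-$. In particular, $U^+\cap U^-=\emptyset$.

*Step 2: there are many disjoint loops.* For $2n\le\ell<\ell'\le h-2n$, let $\rho[\ell,\ell']$ run from the last position of the ascent at level $\ell$ to the next position at level $\ell'$. All its positions are middle. Since $\lfloor n^2/4\rfloor\ge n$, Lemma 3 applied to $\rho[2n,3n]$ shows that $U^+\ne\emptyset$. Likewise $U^-\ne\emptyset$. Put $a=|U^+|$ and $b=|U^-|$, so that $a+b\le n$.

Let $\ell_j=2n+j(n-b)$ for $j\in[\![0,b]\!]$. Since $b(n-b)\le\lfloor n^2/4\rfloor$, we have $\ell_b\le h-2n$. By Step 1, $\rho[\ell_{j-1},\ell_j]$ visits at most $n-b$ nodes, so it contains a minimal rising loop $\gamma_j$. The nodes of $\gamma_j$ lie in $U^+$, so its shift is at most $a$.

Thus the ascent contains $b$ non-overlapping loops with shifts in $[\![1,a]\!]$. Symmetrically, the descent contains $a$ non-overlapping loops with shifts in $[\![-b,-1]\!]$.

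*Step 3: cancellation.* By Lemma 4, we can select a non-empty family of these loops with total shift $0$. Traversing each selected loop $t$ more times gives an excursion for every $t$, since the rising loops come first. Weights of excursions are bounded above, so the selected loops have total weight at most $0$.

Delete them. The weight does not decrease, no level increases, and the peak is lowered. Consider a remaining position of the ascent, and let $\gamma_j$ be the last deleted loop before it. Its level was at least $\ell_{j-1}$ and drops by at most $ja\le j(n-b)$, so it stays at least $2n-(n-b)>0$. The descent is symmetric, and all other levels are unchanged. We obtain an excursion that contradicts the choice of $\rho$. ∎

**Theorem 6.** *For $n\ge4$,*
$$\lfloor n^2/4\rfloor-5\ \le\ \kappa_{\max}(n)\ \le\ \lfloor n^2/4\rfloor+4n-1.$$
*The lower bound holds already for $L,C,R\in\{-1,0\}^{n\times n}$.*

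*Proof.* The upper bound follows from Proposition 5, equation (4) and Lemma 1.

For the lower bound, write $n=a+b$ with $a,b$ coprime and $ab\ge\lfloor n^2/4\rfloor-4$. One can take $(n\pm1)/2$ for odd $n$, $n/2\pm1$ for $n\equiv0\pmod4$, and $n/2\pm2$ otherwise.

Take a cycle on nodes $\alpha_0,\dots,\alpha_{a-1}$ whose arcs have shift $+1$, a cycle on nodes $\beta_0,\dots,\beta_{b-1}$ whose arcs have shift $-1$, and an arc from $\alpha_{a-1}$ to $\beta_0$ with shift $+1$. Give these arcs weight $0$, set all other entries of $L,C,R$ to $-1$, and let $A=\mathcal E$. The constant trajectory $0$ is admissible, so the instance is consistent.

An excursion of weight $0$ from $\alpha_0$ to $\beta_0$ first rises by a positive multiple of $a$ and then falls by a multiple of $b$. The least possible height is therefore $ab$. Let $x$ be column $\alpha_0$ of $\Pi_{ab-1}$. Then $x=\Pi_{ab-1}x$ and $x_{\beta_0}<0=x_{\alpha_0}$, so $x\not\ge\Pi_{ab}x$. By (4), $x$ has lifetime $ab-1$, and Lemma 1 gives $\kappa\ge ab-1$. ∎

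## 4. One missing actuator

### 4.1 The problem

A *single-synchronization instance* is one in which $B$ is $E$ without its first column, and the only finite entries of $A$ are $A_{12}=A_{13}=0$. Its dynamics is
$$x_1(k+1)=x_2(k)\oplus x_3(k),\qquad x_i(k+1)=u_{i-1}(k)\quad(i\ge2).\tag{5}$$
We call the instance *bounded* if $L,C,R\in\{-1,0\}^{n\times n}$. Bounded instances are consistent, since the constant trajectory $0$ is admissible.

We ask how hard it is to describe $\mathcal K^*$ and to decide whether $\kappa<\infty$. The plan is to let the one maximum in (5) evaluate all gates of a circuit in turn.

### 4.2 Monotone programs

A *program* of size $q$ and memory $m$ has one instruction for each $v\in[\![1,q]\!]$, of the form
$$z_v(t)=z_w(t-\tau)\wedge z_{w'}(t-\tau')\qquad\text{or}\qquad z_v(t)=z_w(t-\tau)\vee z_{w'}(t-\tau').$$
Each operand $(w,\tau)$ must satisfy $w\ne v$ and $\tau\in[\![0,m]\!]$, with $\tau\ge1$ if $w>v$. The two operands may coincide, which gives a copy instruction.

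A *run* is a sequence $z(t)\in\{0,1\}^q$, $t\ge-m-1$, that satisfies the instructions for $t\ge0$. Its values at negative times are arbitrary and determine the rest. A run is *safe* if $z_q(t)=1$ for all $t\ge0$.

Every instruction can be written as
$$z_v(t)=\bigvee_{c\in\{1,2\}}\ \bigwedge_{(w,\tau)\in I_c(v)}z_w(t-\tau).$$
For a conjunction, let both sets $I_c(v)$ contain both operands. For a disjunction, let $I_c(v)$ contain the $c$-th operand.

We give each signal two residue classes. Let $M=24q^3+1$ and $p=M^3$. For $v\in[\![1,q]\!]$ and $j\in\{1,2\}$, define
$$\sigma(v,j)=i+Mi^2+M^2i^3,\qquad\text{where } i=2v-2+j.$$
Let $S\subseteq[\![1,p-1]\!]$ be the set of these numbers. A sum of three elements of $S$ is less than $p$. Its digits in base $M$ are the first three power sums of the three indices, and these determine the indices by Newton's identities. Hence $S$ has the following Sidon property, in which the case of two terms follows by adding a common third term.

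> **(S)** If two sums of three elements of $S$, or two sums of two elements of $S$, are congruent modulo $p$, then they have the same terms up to order.

Let $N=p(m+1)$ and, for $c\in\{1,2\}$,
$$D_c=\{p\tau+\sigma(v,j)-\sigma(w,c)\mid v\in[\![1,q]\!],\ j\in\{1,2\},\ (w,\tau)\in I_c(v)\}.$$
The conditions on operands imply that $D_c\subseteq[\![1,N-1]\!]$ and that no element of $D_c$ is divisible by $p$. For a sequence $f$, write $f_c(k)=\min_{d\in D_c}f(k-d)$. We study the scalar recurrence
$$f(k)=f_1(k)\vee f_2(k).\tag{6}$$

**Lemma 7.** *Let $f$ take values in $\{0,1\}$ on $[\![k-N,k-1]\!]$, and let it equal $1$ at all arguments whose residue modulo $p$ is not in $S$.*

1. *If $k=pt+\sigma(v,j)$, then $f_c(k)=\bigwedge_{(w,\tau)\in I_c(v)}f\big(p(t-\tau)+\sigma(w,c)\big)$ for $c=1,2$.*
2. *If $k\bmod p\notin S$, then $f_1(k)\vee f_2(k)=1$.*

*Proof.* Write the elements of $D_c$, as in the definition, in the form $d=p\tau+\beta-\gamma$ with $\beta,\gamma\in S$ and $\beta\ne\gamma$.

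(1) Suppose that $k-d\equiv\eta\in S$. Then $\sigma(v,j)+\gamma\equiv\eta+\beta$. Since $\beta\ne\gamma$, property (S) gives $\beta=\sigma(v,j)$. So only the delays built from the pair $(v,j)$ can read a value other than $1$, and these delays give the stated terms.

(2) Suppose that $f_1(k)=f_2(k)=0$. Then $k\equiv\beta_c-\gamma_c+\eta_c$ for $c=1,2$, where $\eta_c\in S$ and $\beta_c,\gamma_c$ come from an element of $D_c$. Hence
$$\beta_1+\eta_1+\gamma_2\equiv\beta_2+\eta_2+\gamma_1 .$$
By (S), $\gamma_1\in\{\beta_1,\eta_1,\gamma_2\}$. We know that $\gamma_1\ne\beta_1$. Also $\gamma_1\ne\gamma_2$, because $\gamma_c$ has the form $\sigma(\cdot,c)$. Thus $\gamma_1=\eta_1$ and $k\equiv\beta_1\in S$, a contradiction. ∎

The *code* of a run $z$ is the sequence $f(k)$, $k\ge-N$, with $f(pt+\sigma(v,j))=z_v(t)$ and all other values equal to $1$.

**Corollary 8.** *The code of a run satisfies (6) for $k\ge0$. Conversely, if $f:\mathbb Z\to\{0,1\}$ satisfies (6) everywhere and equals $1$ on all residues outside $S$, then its restriction to $k\ge-N$ is the code of a run.*

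*Proof.* Both claims follow from Lemma 7. For the converse, the formula in part (1) does not depend on $j$, so $z_v(t)=f(pt+\sigma(v,j))$ is well defined. ∎

### 4.3 Realization by precedence constraints

With a program we associate a single-synchronization instance $\Sigma$ of dimension $N+p+2$. Its components are $y_0,g_1,g_2$, followed by $y_1,\dots,y_{N-1}$ and $e_0,\dots,e_{p-1}$. Indices of $e$ are taken modulo $p$. Equation (5) becomes
$$y_0(k+1)=g_1(k)\oplus g_2(k).$$
Let $J$ consist of $\sigma(q,1)$ and all residues outside $S$. The constraints are
$$y_i(k+1)\le y_{i-1}(k)\qquad(i\in[\![1,N-1]\!]),\tag{7}$$
$$g_c(k)\le y_{d-1}(k)\qquad(c\in\{1,2\},\ d\in D_c),\tag{8}$$
$$e_i(k+1)\ge e_{i-1}(k)\qquad(i\in[\![0,p-1]\!]),\tag{9}$$
$$e_i(k)\le y_0(k)\qquad(i\in J).\tag{10}$$
Thus $y$ is a delay line, and $e$ is a circulating lower bound on $y_0$. These constraints have the form (2), with all finite entries equal to $0$. We use two variants of $\Sigma$.

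- $\Sigma^+$ has one more component $r$, subject to
$$r(k+1)\le r(k)-1,\qquad g_1(k)\le r(k).\tag{11}$$
- $\Sigma^\circ$ is obtained from $\Sigma$ by adding any number of unconstrained components and then replacing every entry $-\infty$ of $L,C,R$ by $-1$. It is bounded. The new constraints hold automatically on $\{0,1\}$-valued trajectories, and we keep the added components at $0$.

In $\Sigma$ or $\Sigma^+$, the *greedy trajectory* from $x(0)\in\mathcal V_0$ updates $y_1,\dots,y_{N-1}$, $e$ and $r$ with equality in (7), (9) and (11). For $k\ge1$, it takes $g_1(k)$ and $g_2(k)$ as large as (8) and (11) allow. It satisfies all constraints except possibly (10).

**Lemma 9.** *If an admissible trajectory is bounded above by a greedy trajectory in the components $y,g,r$ at some time, then it remains so. Consequently, $x(0)\in\mathcal V_0$ belongs to $\mathcal V_T$ if and only if its greedy trajectory satisfies (10) up to time $T$.*

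*Proof.* The first claim follows by induction, since the dynamics and the upper bounds (7), (8) and (11) are monotone and do not involve $e$. So the greedy trajectory dominates in $y_0$ every admissible trajectory from $x(0)$. By (9), it is dominated by every such trajectory in $e$. Hence it satisfies (10) whenever one of them does. ∎

Given a run $z$ with code $f$, let $x^z$ be the greedy trajectory of $\Sigma$ from the state
$$y_i=f(-i),\qquad g_c=f_c(1),\qquad e_i=\mathbf 1[i=0].$$
This state lies in $\mathcal V_0$, because $f(0)=1$. Put $\bar x^z=(x^z(0),x^z(1))$.

**Lemma 10.** *In $\Sigma^\circ$, we have $\bar x^z\in\mathcal K^*$ if and only if $z$ is safe. If $z$ is not safe and $t^*\ge0$ is the first time with $z_q(t^*)=0$, then $\kappa\ge t^*$.*

*Proof.* By Corollary 8, the trajectory $x^z$ is given by
$$y_i(k)=f(k-i),\qquad g_c(k)=f_c(k+1),\qquad e_i(k)=\mathbf 1[i\equiv k].$$
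It is $\{0,1\}$-valued, and it violates (10) exactly at the times $pt+\sigma(q,1)$ with $z_q(t)=0$. By Lemma 9, $x^z(0)$ lies in $\mathcal V_\infty$ if $z$ is safe, and otherwise has lifetime $pt^*+\sigma(q,1)-1\ge t^*$. The same holds in $\Sigma^\circ$, whose additional constraints are satisfied by $x^z$. The step from $x^z(0)$ to $x^z(1)$ obeys (5), so Lemma 1 gives both claims. ∎

### 4.4 Main results

**Theorem 11.** *For bounded single-synchronization instances, the following hold.*

1. *Deciding whether a given rational vector belongs to $\mathcal K^*$ is PSPACE-complete. It is PSPACE-hard already for vectors in $\{0,1\}^{2n}$.*
2. *The largest value of $\kappa$ in dimension $n$ is $2^{\Theta(n)}$.*
3. *The largest number of generators needed for $\mathcal K^*$ in dimension $n$ is $2^{\Theta(n)}$.*

*Proof.* *Upper bounds.* All entries of $H$ are at least $-1$. So every vector of $\mathcal K$ or $\mathcal V_0$ other than $\mathcal E$ is real, with entries differing by at most $1$.

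For real $\theta$, the entrywise map $x\mapsto\lfloor x-\theta\rfloor$ commutes with maxima and with the addition of integers. It therefore preserves $\mathcal K$ and admissibility. Every real vector satisfies
$$x=\bigoplus_i x_i\otimes\lfloor x-x_i\rfloor .$$
Hence a real $x$ lies in $\mathcal V_k$ if and only if each integer vector $\lfloor x-x_i\rfloor$ starts an integer admissible trajectory with $k$ steps. In the same way, $\mathcal K^*$ is generated by its integer vectors, and thus by its at most $4^n$ vectors in $\{0,1\}^{2n}$.

Up to scalar multiples, $\mathcal V_0$ has fewer than $2^n$ integer vectors. Admissible steps define a graph on these classes, whose arcs can be tested in polynomial time. A path with $2^n$ arcs contains a cycle. Therefore $\mathcal V_{2^n}=\mathcal V_\infty$ and $\kappa\le2^n$. Such a path can be guessed one node at a time, so membership in $\mathcal K^*$ is in PSPACE by Lemma 1 and Savitch's theorem.

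*Lower bounds in (1) and (2).* Fix a deterministic Turing machine that never leaves the cells occupied by its input, always halts, and then repeats its final configuration. Consider an input of length $\ell-1\ge1$. Write the successive configurations, each preceded by a separator, as one sequence $s(t)$, $t\ge-2\ell$, over a fixed alphabet $\Gamma$. The control state is attached to the scanned symbol. Then
$$s(t)=\delta\big(s(t-\ell-1),\,s(t-\ell),\,s(t-\ell+1)\big)\qquad(t\ge0)$$
for a map $\delta$ that depends only on the machine. We may assume that $\delta$ is onto, by adding an unused symbol $\star$ with $\delta(\star,a,\star)=a$. The indicators $\chi_a(t)=\mathbf 1[s(t)=a]$ satisfy
$$\chi_a(t)=\bigvee_{\delta(a_1,a_2,a_3)=a}\chi_{a_1}(t-\ell-1)\wedge\chi_{a_2}(t-\ell)\wedge\chi_{a_3}(t-\ell+1).$$

Build a program that first copies the delayed indicators, then evaluates these formulas, and finally takes the disjunction of the $\chi_a(t)$ over all symbols not carrying the rejecting state. Its memory is $\ell+1$. Its size, and hence $p$, depends only on the machine. So $\Sigma^\circ$ can be built in every dimension $n\ge p(\ell+3)+2$.

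Initialize the indicators at negative times from the first two configurations, and all other signals with $0$. The resulting run $z$ is safe if and only if the machine accepts. Both $\Sigma^\circ$ and $\bar x^z$ are computable in polynomial time. A suitably padded version of the quantified Boolean formula problem is PSPACE-complete and is decided by a machine of this kind. Lemma 10 now proves (1).

For (2), take a machine that counts in binary from $0$ and rejects on overflow. It makes at least $2^{\ell-1}$ steps, so Lemma 10 gives $\kappa\ge2^{\ell-1}-2$. Taking $\ell$ as large as the dimension permits gives $\kappa\ge2^{\Omega(n)}$.

*Lower bound in (3).* Consider $\Sigma^\circ$ for the program
$$z_1(t)=z_2(t-m),\qquad z_2(t)=z_1(t-m),\qquad z_3(t)=z_1(t)\vee z_2(t).$$
Here $p$ is a constant, so we can take $m=\Omega(n)$. For $\omega\in\{0,1\}^m$, choose a run $z^\omega$ in which $z_1$ equals $\omega$ and $z_2$ equals its complement on $[\![-m,-1]\!]$. This run is safe, so the corresponding vector $\bar x^\omega$ lies in $\mathcal K^*$.

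Fix a generating set of $\mathcal K^*$. Since $\bar x^\omega$ is a finite maximum of scaled generators, one of them, say $(\zeta',\zeta)\le\bar x^\omega$, has the $e_1$-component of $\zeta$ equal to $1$. This condition fixes its scaling.

Suppose that the same generator is obtained for $\omega\ne\omega'$. By Lemma 1, there is an infinite admissible trajectory starting from $\zeta$ at time $1$. Choose $t\ge0$ with $z_1^\omega(t)\ne z_1^{\omega'}(t)$, and let $k=pt+\sigma(3,1)$. Lemmas 9 and 7 give
$$g_c(k-1)\le z_c^\omega(t)\wedge z_c^{\omega'}(t)=0\qquad(c=1,2),$$
so $y_0(k)\le0$. But (9) gives $e_k(k)\ge1$, and $k\bmod p\in J$. This contradicts (10). Hence at least $2^m$ generators are needed. ∎

Convergence of the algorithm depends on all initial states, including those that encode no run. In the next proof, constraint (10) on the residues outside $S$ takes care of these states.

**Theorem 12.** *Deciding whether $\{\phi^k(\mathcal K)\}_k$ converges in finitely many steps is PSPACE-hard, even for consistent single-synchronization instances with $L,C,R\in\{-\infty,0,1\}^{n\times n}$. The same holds for $\{\phi^k(\mathcal K)\cap\mathbb R^{2n}\}_k$.*

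*Proof.* Fix a deterministic polynomial-space machine deciding a PSPACE-complete language, and let $\omega$ be an input.

*Step 1: a program.* Define a map $F$ on bit strings consisting of a flag (the first bit), a counter and a configuration. The counter has polynomially many bits, and its range exceeds the running time by at least two. The map acts as follows.

- It increments the counter cyclically.
- If the counter was $0$, it resets the configuration to the initial one for $\omega$. Otherwise it performs one machine step, acting arbitrarily on invalid configurations.
- It sets the flag to $0$ if the configuration was rejecting, and to $1$ otherwise.

If $\omega$ is accepted, some orbit of $F$ has flag $1$ forever. If $\omega$ is rejected, every orbit passes through the true computation and reaches flag $0$.

A circuit for $F$ can be built in polynomial time. Computing each gate together with its negation, by De Morgan's laws, gives a circuit $\hat F$ with only $\wedge$ and $\vee$ gates such that $\hat F(\xi,\neg\xi)=(F(\xi),\neg F(\xi))$. Take the program of memory $1$ that first copies $(\xi,\bar\xi)(t)=(\xi',\bar\xi')(t-1)$ and then computes, at time $t$,
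$$\Delta=\bigvee_i(\xi_i\wedge\bar\xi_i),\qquad(\xi',\bar\xi')=\hat F(\xi,\bar\xi)\vee\Delta,\qquad z_q=\xi_1\wedge\bigwedge_i(\xi_i\vee\bar\xi_i).$$
Here $\Delta$ is joined to every output of $\hat F$. This program has two properties.

- **(A)** If $\omega$ is accepted, there is a safe run in which some signal is $0$ at every time $t\ge0$.
- **(R)** If $\omega$ is rejected, then in every safe run all signals are eventually constantly $1$.

For (A), follow an orbit with flag $1$ and take $\bar\xi=\neg\xi$. For (R), suppose that $\Delta(t)=0$ for all $t\ge0$. Safety then forces $\bar\xi=\neg\xi$ and $\xi_1=1$, so $\xi$ is an orbit with flag $1$ forever, which is impossible. Once $\Delta(t)=1$, all signals equal $1$ at all later times.

Consider $\Sigma^+$ for this program. It is computable in polynomial time, since $p=O(q^9)$ and $N=2p$. It is consistent: take $r(k)=g_1(k)=-k$ and all other components $0$.

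*Step 2: if $\omega$ is accepted, neither sequence converges.* Let $z$ be the run from (A), with code $f$. For an integer $T\ge1$, consider the greedy trajectory from $x^z(0)$, extended by $r(0)=T$. It is real, and $y_0(k)\le f(k)$ for all $k$ by monotonicity. For $k<T$ we have $r(k)\ge1$. Hence $y_0(k)=f(k)$ for $k\le T$, and the trajectory is admissible up to time $T$.

For $k\ge T$ we have $g_1(k)\le0$. By induction, $y_0(k+1)=g_2(k)\in\{0,1\}$ for these $k$. Choose $k\ge T$ with $f(k)=0$, and any $d\in D_2$. Then
$$y_0(k)=y_0(k+d)=y_0(k+2d)=0.$$
If all three times had residues in $S$, then $k+(k+2d)=2(k+d)$ and (S) would give $d\equiv0\pmod p$, which is false. So (10) fails at one of these times.

By Lemma 9, the initial state has a finite lifetime $T'\ge T$. As in the proof of Lemma 1, the real vector $(x(0),x(1))$ lies in $\phi^{T'-1}(\mathcal K)\setminus\phi^{T'}(\mathcal K)$. Since $T$ is arbitrary, neither sequence is eventually constant.

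*Step 3: if $\omega$ is rejected, both sequences converge.* Take any state of finite lifetime, and let its greedy trajectory first violate (10) at time $T$. By Lemmas 1 and 9, it suffices to prove that $T\le N+2Q$, where $Q=p2^N$. Suppose otherwise.

There is an index $i$ such that $(T+i)\bmod p\in J$ and $y_0(T)<\theta$, where $\theta=e_i(0)$. Put
$$\psi(k)=\mathbf 1[y_0(k)\ge\theta],\qquad b(k)=\mathbf 1[r(k-1)\ge\theta].$$
Then $b$ is non-increasing, $\psi(T)=0$, and
$$\psi(k)=1\quad\text{whenever }0\le k<T\text{ and }(k+i)\bmod p\in J.\tag{12}$$
Thresholding commutes with minima and maxima, so
$$\psi(k)=\big(b(k)\wedge\psi_1(k)\big)\vee\psi_2(k)\qquad(k\ge N).\tag{13}$$

For $k\ge N$, let $W(k)=(k\bmod p,\ \psi(k-N+1),\dots,\psi(k))$. This window takes at most $Q$ values, and $W(k+1)$ is determined by $W(k)$ and $b(k+1)$. The sequence $b$ is constant on $[\![N,N+Q]\!]$ or on $[\![N+Q,N+2Q]\!]$. That interval contains times $k_1<k_2<T$ with $W(k_1)=W(k_2)$.

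If $b=0$ there, then $b$ stays $0$ and $W$ is periodic from $k_1$ on. So $W(T)=W(k)$ for some $k<T$, which contradicts (12).

If $b=1$ there, repeat the cycle of windows from $k_1$ to $k_2$ in both directions, and translate time by $i$. This gives a periodic solution $f$ of (6) on $\mathbb Z$ that, by (12), equals $1$ on all residues in $J$. By Corollary 8, it restricts to the code of a safe run. By (R) and periodicity, $f$ is identically $1$. Thus all values of $\psi$ in $W(k_1)$ equal $1$. The term $\psi_2$ in (13) then keeps $\psi$ equal to $1$ forever, whatever $b$ does. This contradicts $\psi(T)=0$.

So each sequence converges if and only if $\omega$ is rejected. Since PSPACE is closed under complement, the theorem follows. ∎

**Remark 13.** The synchronization in (5) cannot be made smaller. An equation $x_1(k+1)=a+x_j(k)$ is a pair of precedence constraints, so it yields the same admissible trajectories as a fully actuated instance.

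**Remark 14.** The restriction to precedence constraints in Theorem 2 is equally tight. Our admissible trajectories are also those of a fully actuated system subject to (2) and the single extra inequality $x_1(k+1)\le x_2(k)\oplus x_3(k)$. If $\mathcal K$ is intersected with this max-plus half-space, Lemma 1 remains valid and all vectors used as witnesses remain in $\mathcal K$. The lower bounds of Theorems 11 and 12 therefore hold in that setting too.

**Remark 15.** The results do not rely on event times being allowed to decrease. Replacing $x(k)$ by $x(k)+2k$ adds $2$ to $A$ and $R$, subtracts $2$ from $L$, and preserves lifetimes. Applied to a bounded instance, it makes every real admissible trajectory strictly increasing.

## 5. Examples

The constants hidden in the lower bounds of Theorem 11 are very small, and we have not tried to optimize them. The effect of a missing actuator is nevertheless visible in low dimensions.

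**Example 16.** Consider (5) with $n=4$ and the constraints
$$x_2(k+1)\le x_2(k)-1,\quad x_3(k+1)\le x_3(k)+1,\quad x_4(k)\le x_4(k+1),\quad x_4(k)\le x_1(k).$$
As in Lemma 9, it is optimal to satisfy the first three with equality. Hence
$$\mathcal V_\infty=\{x\mid x_4\le x_1\ \text{ and }\ x_4\le\max\{x_2-k,\ x_3+k\}\text{ for all }k\in\mathbb N_0\}.$$
The instance is consistent, and for each $j\in\mathbb N_0$ the semimodule $\mathcal K^*$ contains
$$\bar x^j=\big((0,\,j+1,\,-j-2,\,0),\ (j+1,\,j,\,-j-1,\,0)\big).$$

Any generating set provides, for each $j$, a scaled generator $(\zeta',\zeta)\le\bar x^j$ with $\zeta_4=0$. If the same one served $i<j$, then $\zeta_2\le i$ and $\zeta_3\le-j-1$, which violates the inequality above for $k=j$. Thus $\mathcal K^*$ is not finitely generated. Every iterate $\phi^k(\mathcal K)$ is finitely generated (Katz, 2007, Remark 1), so $\kappa=\infty$. Under full actuation, Theorem 2 excludes both phenomena for consistent instances.

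**Example 17.** Here the unactuated component synchronizes eight events, and we use the classical device of cycles of prime lengths. For each prime $\pi\le19$, take components $c^\pi_i$, with $i$ modulo $\pi$, subject to $c^\pi_i(k+1)\le c^\pi_{i+1}(k)$. Let
$$x_1(k+1)=\bigoplus_\pi c^\pi_0(k),\qquad x_1(k+1)\ge x_1(k),$$
and set the remaining entries of $L,C,R$ to $-1$. The dimension is $n=78$. The rounding argument in Theorem 11 shows that $\kappa<\infty$.

Start with $c^\pi_{\pi-1}=0$ and all other components equal to $1$. Then $c_0^\pi(k)$ can be kept at $1$ except when $\pi$ divides $k+1$, at which times it is at most $0$. The first unavoidable violation occurs at time $2\cdot3\cdots19$, so $\kappa\ge9\,699\,689$. By Theorem 6, every consistent fully actuated instance of the same dimension has $\kappa\le1832$.

## 6. Conclusions

For consistent fully actuated systems with precedence constraints, Katz's algorithm needs $n^2/4+O(n)$ steps in the worst case. One unactuated synchronization of two events raises this number to $2^{\Theta(n)}$ for coefficients in $\{-1,0\}$, and makes membership in $\mathcal K^*$ PSPACE-complete. With coefficients in $\{-\infty,0,1\}$, it makes convergence PSPACE-hard to decide.

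Two questions are left open here. The first is whether the linear term in Theorem 6 is necessary. The second is the exact complexity of the convergence problem, for which Theorem 12 gives only a lower bound. All our hard instances are consistent by construction, so the results give no lower bound for deciding consistency itself.
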